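# Certifying Robust Reinforcement Learning over Long Horizons: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of certifying a reinforcement learning (RL) policy over an episode of length $T$ when an adversary perturbs every observation by a fixed amount. Let $\rho$ be the size of one perturbation relative to the noise in the system, and let $\gamma$ be the exponential rate at which two coupled, *unattacked* runs merge. We give a certifier that is sound in every environment, with no mixing, Lipschitz or dimension assumption.

If $\rho^2<2\gamma$, it certifies safety, and the worst-case average reward to any fixed accuracy, with $T^{q^*+o(1)}$ simulator calls, where $q^*=(1-\rho^2/2\gamma)^{-1}$. No sound certifier has a smaller exponent. If $\rho^2>2\gamma$, the optimal cost of certifying safety is $\exp((\rho^2/2-\gamma+o(1))T)$. The ability to couple runs, which a model provides, is necessary: with independent samples alone, the cost is exponential even for an environment with no memory.

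## 1 Introduction

Small changes to the observations of a neural policy can have effects that accumulate over an episode. A useful robustness certificate must therefore cover the whole interaction between policy, environment and adversary.

Existing certificates deteriorate as the episode grows. CAROL, due to Yang, Anderson and Chaudhuri [1], learns a model, freezes its noise, and propagates a set of states through it. These sets tend to blow up, and on two of their benchmarks the bounds become poor after 10 to 20 steps. The model-error term in their soundness theorem can also be exponential in $T$. Policy smoothing [3] needs no model, but at a fixed per-step radius it needs exponentially many episodes to be non-vacuous. Inductive certificates [21, 22] handle long horizons, but their conditions must be verified throughout the state space.

This paper uses the frozen noise of [1] for a different purpose: to test whether the closed loop *forgets*. An adversary can inject about $\rho^2/2$ nats of influence per step. We show that if the unattacked loop forgets faster than this, then every attack stays among states that short, unattacked simulations can find. Forgetting need not be assumed or proved beforehand. It affects the cost and tightness of our certificates, but not their soundness.

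Our contributions are as follows.

- We show that any condition on states can be certified along all attacked trajectories by checking it at polynomially many unattacked states, provided $\rho^2<2\gamma$ (Theorem 1).
- We lift short-horizon reward bounds, such as those of [1], to sound bounds for the entire episode. With an accurate short-horizon solver, these bounds are tight (Theorem 2).
- We prove that the threshold, the polynomial exponent below it and the exponential rate above it are optimal (Theorem 3), and that coupled simulation is necessary (Theorem 4).
- We show that a learned model only has to be accurate on short, unattacked rollouts (Corollary 5).

## 2 Background

**State-adversarial MDPs.** We use the threat model of [1, 2]. Fix a policy $\pi$, a state space $\mathcal S$ and an initial law $\mu$. In state $s$, the adversary shows the policy an observation $o\in B(s)$, where $s\in B(s)$. Write $K_o(s)$ for the resulting law of the next state and $r(s,o)\in[0,1]$ for the expected reward. The unattacked kernel is $K(s)=K_s(s)$. Adversaries may be randomized and may use the entire history. The worst-case average reward is

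$$J_T=\inf_{\text{adversaries}}\ \frac1T\,\mathbb E\sum_{t<T}r(s_t,o_t).$$

We write $v_H(s)$ for the same quantity with horizon $H$ and initial state $s$.

**Gaussian distance.** Let $\Phi$ be the standard normal distribution function, and put $G_a(p)=\Phi(\Phi^{-1}(p)+a)$. Following Gaussian differential privacy [8], define

$$d(Q,P)=\inf\{a\ge0:\ Qg\le G_a(Pg)\text{ for all measurable }g\text{ with values in }[0,1]\},$$

where $Pg=\int g\,dP$. The attack has *radius at most $\rho$ at $s$* if

$$d(K_o(s),K(s))\le\rho\qquad\text{for all }o\in B(s).\tag{1}$$

**Abstract interpretation.** Suppose the transitions are $\mathcal N(\mu_P(s,a),\Sigma)$, as in [1], and the policy is deterministic. Then (1) reads

$$\|\Sigma^{-1/2}(\mu_P(s,\pi(o))-\mu_P(s,\pi(s)))\|\le\rho.$$

For a Gaussian policy with fixed covariance, the analogous bound on its mean implies (1) in any environment. In both cases, one step of bound propagation from a concrete state can verify the condition.

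## 3 Problem Formulation

Fix $\rho>0$, an accuracy $\eta\in(0,1)$ and a failure probability $\delta\in(0,1/3]$. Let $F$ be a set of *faulty* states that contains every state where (1) fails. It may also contain unsafe states, or states where a learned inductive certificate fails. A *check* is a possibly randomized procedure that flags each faulty state with probability at least $1/2$.

We consider two tasks.

- **Safety.** A certifier is *sound* if it accepts with probability at most $\delta$ in every environment where some adversary reaches $F$ before time $T$ with probability greater than $\eta$. It *succeeds* on an environment if it accepts with probability at least $1-\delta$.
- **Reward.** A certifier is *sound* if, in every environment, its output exceeds $J_T$ with probability at most $\delta$. It *succeeds* if its output is at least $J_T-\eta$ with probability at least $1-\delta$.

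A lower bound on $J_T$, together with an estimate of the unattacked reward, certifies the robustness property of [1].

**Paired simulators.** A paired simulator samples from a kernel $\Gamma(x,y)$ whose marginals are $K(x)$ and $K(y)$. Running a model twice with the same noise is one example. We also take a computable bound $D(x,y)\ge d(K(x),K(y))$ with $D(x,x)=0$. The choice $D=\infty$ off the diagonal is always allowed.

The *pair chain* compares two unattacked episodes started one step apart. Draw $X_0\sim\mu$ and $X_1\sim K(X_0)$, and draw $Y_1\sim\mu$ independently. Then let $(X_{k+1},Y_{k+1})\sim\Gamma(X_k,Y_k)$. The loop *forgets at rate $\gamma$* if there are constants $C,\kappa>0$ such that

$$\mathbb E\big[\min\{1,D(X_k,Y_k)\}^{\kappa}\big]\le Ce^{-\gamma k}\qquad(k\ge1).\tag{2}$$

This is a form of geometric-moment contraction [19]. It involves no adversary and no worst-case initial state.

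**Examples.** Let $K(s)=\mathcal N(f(s),\sigma^2I)$. If $f$ is a contraction and $\mu$ has all moments, then frozen noise, with $D(x,y)=\|f(x)-f(y)\|/\sigma$, satisfies (2) for every $\gamma$. If the range of $f$ has diameter at most $\Delta\sigma$, then the maximal coupling gives $\gamma=-\ln(1-2\Phi(-\Delta/2))$, even for chaotic or discontinuous $f$.

Forgetting can hold where set propagation necessarily fails. Put the running example of [1] on the circle:

$$s'=s+a+e\pmod{2\pi},\qquad e\sim\mathcal N(0,\sigma^2),\qquad a=o,\qquad |o-s|\le\epsilon.$$

Take $\mu$ uniform and the reward $(1+\cos s)/2$. The wrapped noise has density at least $c_0/2\pi$ for some $c_0>0$, so the maximal coupling forgets at rate $-\ln(1-c_0)$. Under attack, the total variation distance $x_t$ from the uniform law satisfies $x_{t+1}\le(1-c_0)x_t+\epsilon/\sigma$. Hence $J_T\ge1/2-\epsilon/(\sigma c_0)$.

Now freeze the noise and solve $2s_t=s_{t+1}-e_t$ backward from $s_T=0$, always choosing a solution with $\cos s_t\le0$. One initial perturbation reaches this orbit in $O(\log(1/\epsilon))$ steps, and along it $\mathbb E|\cos s_t|\ge2c_0/\pi$. Thus even an exact abstract rollout certifies at most $1/2-c_0/\pi+o(1)$ per step as $T\to\infty$, however small $\epsilon$ is.

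## 4 Certification Algorithm

The certifier has parameters $q>1$, $\zeta\in(0,1]$ and $c\in(0,1/2]$. Set

$$\alpha=\frac q{q-1},\qquad\bar\rho=\rho+\zeta,\qquad\lambda=e^{\alpha\bar\rho^2/2},\qquad b=\frac\lambda{1-c},\qquad\zeta_k=\frac{\zeta}{k(k+1)}.$$

The pair chain *merges* at age $\tau=\min\{k\ge1:D(X_k,Y_k)\le\zeta_k\}$.

**Pair trees.** A pair tree is a branching version of the pair chain. Its root has age $0$ and holds $X_0$. A node of age $k\ge1$ holds a pair $(X_k,Y_k)$. A node that has merged, or has age $T$, is a leaf. Every other node has a $\mathrm{Poisson}(b)$ number of children, each produced by an independent step of the pair chain.

> **Algorithm 1 (safety)**
> 1. Grow $N=\lceil c^{-1}(T/\eta)^q\ln(1/\delta)\rceil$ independent pair trees.
> 2. Run the check independently on the state $X_k$ of every node.
> 3. Accept if no node is flagged.

Branching concentrates the simulation on runs that have not yet forgotten their start. Only on those runs can an adversary accumulate influence.

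**Certifying reward.** A *short-horizon solver* returns a lower bound on $v_H(s)$ at a given state. It is *$\eta$-accurate* if this bound is at least $v_H(s)-\eta$.

> **Algorithm 2 (reward), with integers $k,H\ge1$**
> 1. Run Algorithm 1. Return $0$ if it rejects.
> 2. For $k<i\le T$, put $\eta_i=\eta\max\{i^{-2},T^{-1}\}$ and $N_i=\lceil c^{-1}\eta_i^{-q}\ln(1/\delta)\rceil$. Return $0$ if, for some such $i$, one of the first $N_i$ trees has a node of age $i$.
> 3. Put $p=G_{-\bar\rho\sqrt k}(\eta)$. Draw $M=\lceil p^{-1}\ln(1/\delta)\rceil$ independent states from $\mu K^k$. Let $\ell$ be the smallest bound that the solver returns on them.
> 4. Return $\max\{0,\ \ell-4\eta-(k+H)/T\}$.

## 5 Theoretical Analysis

All proofs are in Appendix B. When $\rho^2<2\gamma$, define

$$q^*=\frac1{1-\rho^2/(2\gamma)}.$$

For every $q>q^*$, sufficiently small $\zeta$ and $c$ satisfy

$$\ln b<\gamma\qquad\text{and}\qquad\rho+3\zeta<\sqrt{2\gamma}.\tag{3}$$

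**Theorem 1.** *Algorithm 1 is sound for every choice of parameters and every paired simulator. It accepts whenever the check flags no state. Suppose further that the loop forgets at rate $\gamma$.*

*(a) Under (3), the expected number of simulator calls and checks is $O((T/\eta)^q\ln(1/\delta))$. The constant depends only on $\rho,q,\zeta,c$ and the constants in (2).*

*(b) If $\rho^2\ge2\gamma$, then for each $\iota>0$ there are parameters for which this number is $O(e^{(\rho^2/2-\gamma+\iota)T})$, with $\eta,\delta$ fixed.*

Rare flags are also tolerated. Under (3), with $\delta$ fixed, the algorithm succeeds if each unattacked state $X_k$ is flagged with probability at most $(\eta/T)^{C'}$, for a suitable constant $C'$.

Theorem 1 replaces the quantifier "for all states" in an inductive proof by finitely many checks. For instance, suppose training produces a critic $V:\mathcal S\to[0,V_{\max}]$ and a target $\bar r\ge0$. Include in $F$ all states where

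$$\inf_{o\in B(s)}\{r(s,o)+K_o(s)V\}<\bar r+V(s).$$

Summing the reverse inequality up to the first visit to $F$ shows that acceptance certifies $J_T\ge(1-\eta)\bar r-V_{\max}/T$. The next theorem needs no critic.

**Theorem 2.** *Algorithm 2 is sound for all parameters. Suppose that (2) and (3) hold, the check flags no state, and the solver is $\eta$-accurate. Then there are $k$ and $H$ such that, for all $T\ge2(k+H)/\eta$, the output is at least $J_T-9\eta$ with probability at least $1-2\delta$. The integers $k,H,M$ depend only on $\rho,\eta,\delta,q,\zeta,c$ and the constants in (2).*

Thus tight long-horizon certification reduces to Algorithm 1 and a fixed number of fixed-horizon problems. A solver that fails with probability $\delta/M$ adds at most $\delta$ to each error probability.

When the sets $B(s)$ have bounded finite size, sparse sampling [25] provides such a solver. It estimates $v_H(s)$ with a number of calls that depends only on that size, $H$, the accuracy and the confidence. After rescaling $\eta$ and $\delta$, the reward task then costs $O(T^q)$ calls in total.

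For the lower bounds, take $\eta=1/4$ and $\delta=1/3$. A call may name any state and action. It returns the next state, the reward, and the check's verdict on the named state. In Theorem 3 the caller may also choose the noise.

**Theorem 3.** *Fix $\rho,\gamma,\iota>0$ with $\rho^2\neq2\gamma$. There is an environment and policy, independent of $T$, that has no flagged states, has reward identically $1$, and forgets at rate $\gamma$ under frozen noise with $C=1$. For large $T$, every sound certifier that succeeds on it has the following expected cost.*

*(a) If $\rho^2<2\gamma$, it makes at least $T^{q^*-\iota}$ calls, for either task.*

*(b) If $\rho^2>2\gamma$, it makes at least $e^{(\rho^2/2-\gamma-\iota)T}$ calls for safety, and $e^{\Omega(T)}$ calls for reward.*

*These bounds hold with perturbation sets of bounded finite size. Moreover, if $\rho^2>2\gamma$, no sound certifier succeeds in polynomial time on all loops that forget at rate $\gamma$ with $C=1$ and have no flagged states, even given their code, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

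The last statement applies to every abstract domain, so better bound propagation cannot remove the threshold.

**Theorem 4.** *Fix $\rho,\iota>0$. Consider the environment whose states are independent and uniform on $[0,1)^2$, with reward $1$, no flagged states, and a sufficiently large action dimension. With frozen noise, Algorithm 1 certifies it with $O(T^{1+\iota})$ calls. A sound certifier whose calls use fresh, hidden noise needs at least $e^{(\rho^2/2-\iota)T}$ expected calls to certify its safety, and $e^{\Omega(T)}$ to certify its reward, for large $T$.*

This supports the model-based design of [1]: control over the noise is exponentially more useful than samples, even samples drawn at arbitrary states.

Finally, let $K_o$ describe a learned model and $K^*_o$ the real environment, with the same initial law. Let $U$ be the set of states where $d(K^*_o(s),K_o(s))>\rho_E$ for some $o\in B(s)$. Let $F$ contain the states where the attack radius in the model exceeds $\rho-\rho_E$.

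**Corollary 5.** *Suppose an unattacked real rollout visits $U$ by time $k$ with probability at most $\delta_E$. Run Algorithm 1 on the model, and also flag every node of age $k+1$. Either it rejects with probability at least $1-\delta$, or every attack on the real environment satisfies*

$$\Pr[\text{visit }F\cup U\text{ before }T]\le\eta+T\,G_{(\bar\rho+\rho_E)\sqrt k}(\delta_E).$$

*If the model satisfies (2) and (3) and $\delta$ is fixed, then for some $k=O(\log(T/\eta))$ the extra flags occur with probability at most $\delta$. The bound is then at most $2\eta$ once $\delta_E\le(\eta/T)^{C'}$, for a suitable constant $C'$.*

The analysis in [1] assumes a model-error bound at every state and action, whereas the experiments there measure error on held-out rollouts. Corollary 5 gives conditions under which accuracy along such rollouts is enough.

## 6 Related Work

**Certified robustness in RL.** The closest work is CAROL [1], from which we take the problem and the use of a model with frozen noise. Combining sampled noise with abstract interpretation goes back to Monniaux [10], and seeded simulators appear in PEGASUS [26]. Smoothing certificates [3–6] include bounds that compare the laws of entire attacked and unattacked episodes. At per-step radius $\rho$, the bound of [3] turns a success probability $p$ into $G_{-\rho\sqrt T}(p)$. See [7] for a recent survey. We know of no earlier certificate that is sound in all environments and has polynomial cost under a condition like (2), and of no earlier threshold of this kind.

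**Inductive certificates.** Barrier and supermartingale methods [21, 22] establish one-step inequalities throughout a region. Data-driven variants, surveyed in [23], typically pass from samples to all states through Lipschitz or other structural assumptions. Runtime monitors [24] test a certificate on the trajectory that actually occurs. Theorem 1 covers all adaptive attacks before deployment.

**Couplings and privacy.** Several ingredients of our proofs are known.

- Lagged coupled chains come from unbiased simulation [11, 12]. They are used in [13] to diagnose convergence, where it is noted that finitely many runs can mislead.
- Our restart construction borrows from coupling from the past [14] and path coupling [15].
- Absorbing a small mismatch into the noise is the idea behind privacy amplification by iteration [16].
- Branching on rare events is classical splitting [18].
- Lemma 1 collects facts from [3, 8, 9].

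Horizon-independent perturbation bounds are known under global contraction or drift conditions [17, 20]. Our contribution is a test whose soundness needs no such condition, together with tightness and matching lower bounds.

## 7 Discussion

Long-horizon certification has polynomial cost when the closed loop forgets faster than the adversary can influence it, and can require exponential cost otherwise.

The results have limits. The rate $\gamma$ depends on the available coupling. The constants in Theorem 2, including the cost of an accurate solver, may be very large, and we report no experiments. The lower bounds use discontinuous environments with noise-free memory, so more restricted classes may be easier. We do not determine the cost at $\rho^2=2\gamma$. Finally, we certify a given policy and do not give a training algorithm. The theorems suggest training for small one-step sensitivity and fast merging.

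## References

1. C. Yang, G. Anderson, S. Chaudhuri. Certifiably robust reinforcement learning through model-based abstract interpretation. arXiv:2301.11374.
2. H. Zhang et al. Robust deep reinforcement learning against adversarial perturbations on state observations. NeurIPS, 2020.
3. A. Kumar, A. Levine, S. Feizi. Policy smoothing for provably robust reinforcement learning. ICLR, 2022.
4. F. Wu et al. CROP: Certifying robust policies for reinforcement learning through functional smoothing. ICLR, 2022.
5. R. Mu et al. Reward certification for policy smoothed reinforcement learning. arXiv:2312.06436.
6. T. Li, S. K. Panda, Y. Xiang. Certifying lower bounds for risk-sensitive reinforcement learning under adversarial state perturbations. arXiv:2609.10866.
7. Z. Zhao et al. Certified robustness for deep reinforcement learning: A survey. arXiv:2612.40271.
8. J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS B, 2022.
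9. I. Mironov. Rényi differential privacy. CSF, 2017.
10. D. Monniaux. An abstract Monte-Carlo method for the analysis of probabilistic programs. POPL, 2001.
11. P. Glynn, C.-H. Rhee. Exact estimation for Markov chain equilibrium expectations. J. Appl. Probab., 2014.
12. P. Jacob, J. O'Leary, Y. Atchadé. Unbiased Markov chain Monte Carlo methods with couplings. JRSS B, 2020.
13. N. Biswas, P. Jacob, P. Vanetti. Estimating convergence of Markov chains with L-lag couplings. NeurIPS, 2019.
14. J. Propp, D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. Random Struct. Algorithms, 1996.
15. R. Bubley, M. Dyer. Path coupling: A technique for proving rapid mixing in Markov chains. FOCS, 1997.
16. V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS, 2018.
17. J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS, 2022.
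18. H. Kahn, T. Harris. Estimation of particle transmission by random sampling. NBS Applied Mathematics Series, 1951.
19. W. B. Wu, X. Shao. Limit theorems for iterated random functions. J. Appl. Probab., 2004.
20. D. Rudolf, N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. Bernoulli, 2018.
21. S. Prajna, A. Jadbabaie, G. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. IEEE TAC, 2007.
22. M. Lechner, Đ. Žikelić, K. Chatterjee, T. Henzinger. Stability verification in stochastic control systems via neural network supermartingales. AAAI, 2022.
23. B. Samari et al. Data-driven formal methods for complex dynamical systems: A survey. arXiv:2607.27908.
24. M. Giacobbe et al. Runtime monitoring of supermartingale certificates. arXiv:2610.19701.
25. M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.
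26. A. Ng, M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. UAI, 2000.

## Appendix A: Symbols

| Definition | Symbol |
|---|---|
| Unattacked, attacked and paired kernels | $K,\ K_o,\ \Gamma$ |
| Attack radius, merging slack, and their sum | $\rho,\ \zeta,\ \bar\rho$ |
| Forgetting constants | $\gamma,\ C,\ \kappa$ |
| Conjugate exponents | $q,\ \alpha$ |
| Mean number of children, merging age | $b,\ \tau$ |
| Worst-case average rewards | $J_T,\ v_H$ |
| Faulty states, inaccurately modeled states | $F,\ U$ |

## Appendix B: Proofs

**Standing assumption.** All spaces are standard Borel, and the kernels, rewards and graph of $B$ are Borel. Adversaries may be universally measurable, so near-optimal finite-horizon adversaries exist.

### B.1 Gaussian distance

**Lemma 1.**

*(a) The function $d$ is symmetric, satisfies the triangle inequality, and has convex balls. It does not increase when one Markov kernel is applied to both arguments. Also, $d(\mathcal N(x,\Sigma),\mathcal N(y,\Sigma))=\|\Sigma^{-1/2}(x-y)\|$.*

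*(b) If $d(Q,P)\le a$ and $0\le g\le1$, then $Q(g^{1/q})\le(e^{\alpha a^2/2}Pg)^{1/q}$.*

*(c) Let $(Z_i)$ be adapted to $(\mathcal F_i)$. Suppose the law of $Z_{i+1}$ given $\mathcal F_i$ is within distance $a$ of $P_i(Z_i)$, for Markov kernels $P_i$. Then, for $0\le g\le1$,*

$$\mathbb E[g(Z_k)\mid\mathcal F_0]\le G_{a\sqrt k}\big(P_0\cdots P_{k-1}g(Z_0)\big).$$

*Consequently, the law of $Z_k$ is within $a\sqrt k$ of the time-$k$ law of the chain with these kernels and the same initial law.*

*Proof.* (a) Symmetry follows by replacing $g$ with $1-g$, and the triangle inequality from $G_a\circ G_{a'}=G_{a+a'}$. The defining constraints are linear in $Q$, and Markov kernels preserve the class of $[0,1]$-valued functions. The Gaussian formula is the Neyman–Pearson lemma.

(b) Let $\xi\sim\mathcal N(0,1)$. Choose a nondecreasing $g^*$ such that $g^*(\xi)$ has the law of $g$ under $P$. The superlevel sets of $g^*$ are half-lines, so

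$$Q(g>t)\le G_a(P(g>t))=\Pr[g^*(\xi+a)>t].\tag{4}$$

Hence $Q(g^{1/q})\le\mathbb E[e^{a\xi-a^2/2}g^*(\xi)^{1/q}]$. Apply Hölder's inequality, using $\|e^{a\xi-a^2/2}\|_\alpha=e^{\alpha a^2/(2q)}$.

(c) Let $\xi'$ be another independent standard normal. By (4), if $d(Q,P)\le a$ then

$$Q(G_{a'}\circ g)\le\Pr[\xi'-a'\le\Phi^{-1}(g^*(\xi+a))]\le G_{\sqrt{a^2+a'^2}}(Pg).$$

The last step is the Gaussian formula in the plane. Backward induction gives the displayed claim. The consequence follows from Jensen's inequality, since $G_a$ is concave for $a\ge0$. ∎

### B.2 Restarting an attacked trajectory

Call $(s_t)$ a *$\rho$-process* if $s_0\sim\mu$ and the law of $s_{t+1}$ given $s_0,\dots,s_t$ is always within $\rho$ of $K(s_t)$. Every attacked trajectory agrees with a $\rho$-process up to and including its first faulty state. This follows from (1) and the convexity of balls, by switching to $K$ from that state onward.

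**Lemma 2.** *Any $\rho$-process can be realized as the first member $X^0$ of a family of processes $(X^j_t)_{t\ge j}$, $j\ge0$, as follows. Let $\mathcal G_t$ be the history of the whole family up to time $t$. Put*

$$Z^j_0=X^j_j,\qquad Z^j_k=(X^j_{j+k},X^{j+1}_{j+k})\quad(k\ge1),$$

*and let $\tau_j$ be the merging age of $Z^j$.*

1. *For $j\ge1$, $X^j_j\sim\mu$ is independent of $\mathcal G_{j-1}$ and of the other states at time $j$.*
2. *Given $\mathcal G_t$, the law of $X^j_{t+1}$ is within $\bar\rho$ of $K(X^j_t)$.*
3. *On $\{k<\tau_j\}$, the law of $Z^j_{k+1}$ given $\mathcal G_{j+k}$ is within $\bar\rho$ of one step of the pair chain from $Z^j_k$.*
4. *$X^j_t=X^{j+1}_t$ whenever $t>j+\tau_j$.*

*Proof.* To pass from time $t$ to $t+1$, first draw $X^0_{t+1}$ from the given process, conditionally on its own past. Then, for $j=0,\dots,t-1$ in order, proceed as follows.

- If $t-j<\tau_j$, draw $X^{j+1}_{t+1}$ from the conditional law of the second coordinate of $\Gamma(X^j_t,X^{j+1}_t)$, given that the first equals $X^j_{t+1}$.
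- Otherwise set $X^{j+1}_{t+1}=X^j_{t+1}$.

Finally draw $X^{t+1}_{t+1}\sim\mu$ independently. Properties 1 and 4 are immediate.

Condition on $\mathcal G_t$, which determines the case that applies to each $j$. Let $d_j$ be the distance between the law of $X^j_{t+1}$ and $K(X^j_t)$. Then $d_0\le\rho$, and there are three cases.

- If $t-j<\tau_j$, the kernel we applied maps $K(X^j_t)$ to $K(X^{j+1}_t)$, so $d_{j+1}\le d_j$. For the same reason, the law of the new pair is within $d_j$ of $\Gamma(X^j_t,X^{j+1}_t)$.
- If $t-j=\tau_j$, the triangle inequality gives $d_{j+1}\le d_j+\zeta_{t-j}$.
- If $t-j>\tau_j$, the two states are already equal, so $d_{j+1}=d_j$.

The ages $t-j$ are distinct and $\sum_k\zeta_k=\zeta$. Hence every $d_j$ is at most $\bar\rho$. This proves property 2, and property 3 for $k\ge1$. For $k=0$, append the independent draw from $\mu$ to property 2. ∎

Define the *age* $A_t$ as the largest $i\in\{0,\dots,t\}$ with $\tau_{t-i}\ge i$. The value $i=0$ always qualifies. By property 4,

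$$s_t=X^j_t\qquad\text{for all }j\le t-A_t.\tag{5}$$

Together with Lemma 1(c), this gives, for every measurable set $E$ and all $t\ge k$,

$$\Pr[s_t\in E]\le\Pr[A_t>k]+G_{\bar\rho\sqrt k}(\mu K^k(E)),\qquad\Pr[A_t>k]\le\sum_{i=k+1}^t\Pr[\tau_{t-i}\ge i].\tag{6}$$

### B.3 The rejection probability is a barrier function

**Lemma 3.** *Mark the nodes of a pair tree independently, with probabilities that depend only on their age and content. Let $\mathcal A$ be a set of (age, content) pairs that are each marked with probability at least $1/2$. Let $\varphi$ be the probability that the tree contains a mark. Then, for every $\rho$-process and every $j$,*

$$\Pr\big[(k,Z^j_k)\in\mathcal A\text{ for some }k\le\min\{\tau_j,T\}\big]\le(\varphi/c)^{1/q}.$$

*Proof.* Let $\varphi_k(z)$ be the probability of a mark in the subtree rooted at a node of age $k$ with content $z$. Put

$$W_k(z)=\min\{1,\varphi_k(z)/c\}^{1/q}.$$

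Since $c\le1/2$, we have $W=1$ on $\mathcal A$. We show that $W_k(Z^j_k)$, stopped at $\min\{\tau_j,T\}$, is a supermartingale.

Consider a non-leaf $z$. If $\varphi_k(z)\ge c$, there is nothing to prove. Otherwise let $x$ be the mean of $\varphi_{k+1}$ after one step of the pair chain from $z$. The number of children whose subtrees contain a mark is $\mathrm{Poisson}(bx)$. Therefore

$$\varphi_k(z)\ge1-e^{-bx}\ge\frac{bx}{1+bx}.$$

It follows that $bx\le\varphi_k(z)/(1-c)$, that is, $\lambda x\le\varphi_k(z)$. By property 3 and Lemma 1(b),

$$\mathbb E[W_{k+1}(Z^j_{k+1})\mid\mathcal G_{j+k}]\le(\lambda x/c)^{1/q}\le W_k(z).$$

By optional stopping, the probability in the lemma is at most $\mathbb E W_0(Z^j_0)$. By Jensen's inequality, this is at most $(\varphi/c)^{1/q}$. ∎

### B.4 Proof of Theorem 1

Use the flags as marks. If $\varphi>c(\eta/T)^q$, the acceptance probability is $(1-\varphi)^N\le\delta$.

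Otherwise, fix an adversary and its associated $\rho$-process. Suppose $s_t\in F$ for some $t<T$. By (5), the pair $j=t-A_t$ has first coordinate $s_t$ at age $A_t\le\tau_j$. Lemma 3 and a union bound over $j<T$ give

$$\Pr[\text{visit }F\text{ before }T]\le T(\varphi/c)^{1/q}\le\eta.\tag{7}$$

This proves soundness.

A tree has $b^k\Pr[\tau\ge k]$ nodes of age $k\le T$ in expectation. By (2) and Markov's inequality,

$$\Pr[\tau\ge k]\le C(k^2/\zeta)^\kappa e^{-\gamma(k-1)}\qquad(k\ge2).\tag{8}$$

If $\ln b<\gamma$, the expected size of a tree is bounded independently of $T$, which proves (a). For (b), take $q$ large and $\zeta,c$ small, so that $\ln b<\rho^2/2+\iota/2$, and sum over $k\le T$. ∎

For the remark after the theorem, suppose each $X_k$ is flagged with probability at most $\epsilon_F$. The expected number of flags is at most $N\sum_kb^k\min\{\epsilon_F,\Pr[\tau\ge k]\}$. Split this sum at a large multiple of $\log(T/\eta)$ and use (8) on the tail.

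### B.5 Proof of Theorem 2

Write $v=v_H$ and $\mu_k=\mu K^k$.

**Soundness.** Let $\varphi$ be the probability that a tree contains a flag, and let $\psi_i$ be the probability that it reaches age $i$. If $\varphi>c(\eta/T)^q$, or if $\psi_i>c\eta_i^q$ for some $k<i\le T$, then the output is $0$ with probability at least $1-\delta$.

Assume that neither holds. Then (7) holds. Marking all nodes of age $i$ in Lemma 3 gives $\Pr[\tau_j\ge i]\le\eta_i$, and $\sum_{k<i\le T}\eta_i\le2\eta$.

Let $\ell^*=\inf\{x:\mu_k(v\le x)\ge p\}$, so that

$$\mu_k(v<\ell^*)\le p\le\mu_k(v\le\ell^*).$$

Then $\Pr[\ell>\ell^*]\le(1-p)^M\le\delta$. By (6) and (7), every adversary satisfies

$$\Pr[v(s_t)<\ell^*]\le\eta+2\eta+G_{\bar\rho\sqrt k}(p)=4\eta\qquad(k\le t<T).$$

Divide the times from $k$ onward into blocks of length $H$. A complete block starting at time $t$ has expected reward at least $H\,\mathbb Ev(s_t)\ge H(\ell^*-4\eta)$. At most $k+H$ steps lie outside complete blocks. Thus $J_T\ge\ell^*-4\eta-(k+H)/T$, which proves soundness.

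**Choice of $k$.** For $0\le a<\sqrt{2\gamma}$, inequality (8) and the Gaussian tail asymptotics give

$$e_k(a):=\sum_{i>k}G_{a\sqrt i}(\Pr[\tau\ge i])\le\exp\!\big(-\tfrac12(\sqrt{2\gamma}-a)^2k+o(k)\big).$$

Apply Lemma 1(c) to the pairs $Z^j$, sent to a cemetery state after merging. By (6), $\Pr[A_t>k]\le e_k(\bar\rho)$ under any attack. The unattacked chain is a $0$-process, so for it $\Pr[A_t>k]\le e_k(\zeta)$.

Put $p_0=\delta/M\le p$ and $p_1=G_{-\zeta\sqrt k}(p_0)$. As $k\to\infty$,

$$p_0=e^{-\bar\rho^2k/2+o(k)},\qquad p_1=e^{-(\rho+2\zeta)^2k/2+o(k)}.$$

By (3), we can fix $k$, independently of $T$, such that

$$e_k(\bar\rho)\le\eta,\qquad e_k(\zeta)\le p_1/2,\qquad\sum_{k<i\le T}N_i\,b^i\Pr[\tau\ge i]\le\delta.$$

The last condition uses (8) and $N_i=O(i^{2q})$. It implies that step 2 returns $0$ with probability at most $\delta$.

**Concentration of $v$.** Fix $H>16k/(p_1\eta^2)$. Choose quantiles $v_-$ and $v_+$ with

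$$\mu_k(v<v_-)\le p_0\le\mu_k(v\le v_-),\qquad\mu_k(v>v_+)\le p_0\le\mu_k(v\ge v_+).$$

We claim that $v_+-v_-\le\eta$. Suppose not, and apply Lemma 2 to the unattacked chain, run indefinitely.

Let $t>k$ and condition on $s_{t-k}$. On one of the sets $\{v\le v_-\}$ and $\{v\ge v_+\}$, the function $v$ differs from $v(s_{t-k})$ by at least $\eta/2$. By properties 1 and 2 and Lemma 1(c), the conditional law of $X^{t-k}_t$ is within $\zeta\sqrt k$ of $\mu_k$. It therefore gives that set probability at least $p_1$. By (5), $s_t=X^{t-k}_t$ outside an event of probability at most $p_1/2$. Hence

$$\mathbb E\big[(v(s_t)-v(s_{t-k}))^2\big]\ge p_1\eta^2/8.$$

On the other hand, rewards lie in $[0,1]$, and an adversary may wait $k$ steps before attacking. So

$$Hv_H\le(H+k)v_{H+k}\le k+H\,K^kv_H.$$

This gives $\mathbb E[v(s_t)-v(s_{t-k})\mid s_{t-k}]\ge-k/H$. Expanding the square,

$$\mathbb E[v(s_t)^2]-\mathbb E[v(s_{t-k})^2]\ge\frac{p_1\eta^2}8-\frac{2k}H>0.$$

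Summing over $t=2k,3k,\dots$ contradicts $0\le v\le1$. The claim follows.

**Tightness.** Consider an adversary that plays arbitrarily close to optimally in each block of length $H$. At the start of each block, (6) gives $\Pr[v(s_t)>v_+]\le2\eta$. Hence

$$J_T\le v_++2\eta+(k+H)/T.$$

With probability at least $1-Mp_0=1-\delta$, all sampled states have $v\ge v_-$. In that case $\ell\ge v_--\eta\ge v_+-2\eta$. So, with probability at least $1-2\delta$, the output is at least

$$J_T-8\eta-2(k+H)/T\ge J_T-9\eta.\qquad∎$$

### B.6 Proof of Theorem 3

**The environment.** Put $\beta=\sqrt{2\gamma}$. A state consists of a sensor reading, which is always $0\in\mathbb R^{1+m}$, and a finite list of vectors $w=(w^0,\dots,w^m)$. The list is initially empty. The policy plays its observed sensor reading, which the adversary may change to any $u$ with $\|u\|\le\rho$.

The *score* of a list is the sum of $w^0-\beta$ over its entries. On action $u$, the environment appends $w=u+e$, where $e\sim\mathcal N(0,I)$. It then erases the list if the score is at most $0$. All rewards equal $1$ and no state is flagged. Condition (1) holds everywhere by Lemma 1(a). Call this environment $\mathcal M$.

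Under frozen noise, the score of $X_k$ is at least that of $Y_k$. When the list of $X$ is erased, both lists are therefore empty, and they agree from then on. Hence

$$\Pr[X_k\ne Y_k]\le\Pr\Big[\sum_{i<k}(e^0_i-\beta)>0\Big]\le e^{-\gamma k}.$$

This is (2) with $C=1$.

**Hidden traps.** Fix $n$, $\theta>0$ and $\omega=(\omega_1,\dots,\omega_n)\in(\{\pm1\}^m)^n$. For a list with at least $n$ entries, let $x\in\mathbb R^{mn}$ consist of the last $n$ entries without their $0$th coordinates. Call the state a *trap* if

$$\langle\omega,x\rangle>\theta\|x\|.\tag{9}$$

Let $\mathcal M_\omega$ equal $\mathcal M$, except that traps are absorbing, faulty and flagged, and have reward $0$.

By Hoeffding's inequality, a fixed state is a trap for at most an $e^{-\theta^2/2}$ fraction of the $\omega$. Suppose a certifier makes $Q$ calls on $\mathcal M$ in expectation. Run it on $\mathcal M$ and on $\mathcal M_\omega$ with the same randomness, for a uniformly random $\omega$. The runs differ with probability at most $Qe^{-\theta^2/2}$.

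For the reward task, call an output of at least $3/4$ an acceptance. Success on $\mathcal M$ means acceptance with probability at least $2/3$. If soundness forces acceptance probability at most $1/3$ on every $\mathcal M_\omega$, then

$$Q\ge e^{\theta^2/2}/3.\tag{10}$$

**Steering into a trap.** Choose $\beta'>\beta$, $h>0$ and a small $\iota'>0$. Take $m$ with $m/(m+h^2)>1-\iota'$, and set

$$\theta^2=(1-\iota')h^2n,\qquad u_i=\Big(\beta',\frac{h\,\omega_i}{\sqrt m}\Big),\qquad R=\|u_i\|=\sqrt{\beta'^2+h^2}.$$

If the actions $u_1,\dots,u_n$ are played, then $\langle\omega,x\rangle/n\to h\sqrt m$ and $\|x\|^2/n\to m+h^2$ in probability, uniformly in $\omega$. Thus the new entries satisfy (9) with probability tending to $1$.

Let $E$ be the event that (9) holds and all partial sums of $w^0-\beta$ within these $n$ steps are positive. On $E$ nothing is erased, so a trap is reached from any reachable starting list. A walk with positive drift stays positive forever with positive probability. Hence $\Pr[E]\ge c_1>0$ for large $n$.

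**Part (a).** Here $\rho<\beta$. Take $R=\beta^2/\rho$, with $\beta'$ close to $\beta$. The actions $(\rho/R)u_i$ are admissible. Using them changes the law of the $n$ entries by distance $(R-\rho)\sqrt n$, so

$$\Pr[E]\ge G_{-(R-\rho)\sqrt n}(c_1)=e^{-(R-\rho)^2n/2-O(\sqrt n)}.$$

Let $n=\lfloor2(1-\iota')\ln T/(R-\rho)^2\rfloor$. This probability is then at least $T^{-1+\iota'-o(1)}$.

Repeat the attack in $\lfloor T/(2n)\rfloor$ blocks, which use independent noise. A trap is reached by time $T/2$ with probability tending to $1$. Thus $\mathcal M_\omega$ is unsafe and has $J_T\le1/2+o(1)$, so (10) applies to both tasks:

$$Q\ge T^{(1-\iota')^2h^2/(R-\rho)^2-o(1)}.$$

As $\iota'\to0$ and $\beta'\to\beta$, the exponent tends to

$$\frac{\beta^4/\rho^2-\beta^2}{(\beta^2/\rho-\rho)^2}=\frac{\beta^2}{\beta^2-\rho^2}=q^*.$$

**Part (b).** Now take $\beta<\beta'<\rho$ and $R=\rho$. Play $u_1$ for $\lceil\sqrt T\rceil$ steps, and then play $u_1,\dots,u_n$. The score is at least the running sum of $w^0-\beta$. With probability tending to $1$, this sum is positive at all times after $\sqrt T$. So a trap is reached with probability tending to $1$.

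For safety, take $n=T-1-\lceil\sqrt T\rceil$. Then

$$\theta^2/2=(1-\iota'-o(1))(\rho^2-\beta'^2)T/2,$$

and (10) gives the claim. For reward, take $n=\lfloor T/2\rfloor$, which gives $J_T\le1/2+o(1)$.

Each of these attacks uses at most $2^m$ perturbations, so $B(s)$ may be restricted to them and the zero perturbation.

**Access to the code.** Take $m=1$ and a Boolean formula with $l$ variables. Put $n=l^2$ and $T=4l^2$. Split the last $n$ values of $w^1$ into $l$ consecutive groups. Declare a trap when the signs of the group sums satisfy the formula.

If the formula is unsatisfiable, this environment is $\mathcal M$. If it is satisfiable, use the attack of part (b), with the signs in each group given by a satisfying assignment. Some group sum has the wrong sign with probability at most $le^{-h^2l/2}$. So a trap is reached by time $T/2$ with probability $1-o(1)$. A sound certifier that succeeds in polynomial time in the first case, run with a time limit, therefore decides satisfiability with bounded error. ∎

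### B.7 Proof of Theorem 4

With frozen noise, $X_2=Y_2$. So (2) holds for every $\gamma$, and Theorem 1 gives the upper bound.

For the lower bound, use the sensor and policy of B.6, with actions in $\mathbb R^m$. We hide a list inside a state $z\in[0,1)^2$ by standard randomized encryption.

Fix a Borel bijection $\mathrm{code}$ from finite lists of vectors in $\mathbb R^m$ to $[0,1)$. Draw independent uniform keys $\chi_0,\dots,\chi_{\Lambda-1}\in[0,1)$. The state $z$ represents the list whose code is $z_2-\chi_{\lfloor\Lambda z_1\rfloor}\bmod1$. On action $u$, the environment appends $u+e$ to obtain a list $L'$. It then draws $z_1'$ uniformly and moves to

$$\big(z_1',\ \mathrm{code}(L')+\chi_{\lfloor\Lambda z_1'\rfloor}\bmod1\big).$$

The initial state represents the empty list in the same way. Condition (1) holds for every choice of keys.

Suppose a sound certifier succeeds on the memoryless environment with $Q$ expected calls. By Markov's inequality, it accepts within $Q_0=6Q$ calls with probability at least $1/2$.

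Now average over the keys. A reply whose key index has not appeared in any query or earlier reply has a uniform second coordinate, independent of the past. So the first $Q_0$ calls to the encrypted and memoryless environments can be coupled to agree, except with probability at most $2Q_0^2/\Lambda$.

Next add the traps (9) to the encrypted environment, with $n=T-1$ and $\theta^2=(1-\iota')\rho^2n$. For random $\omega$, this changes the first $Q_0$ calls with probability at most $Q_0e^{-\theta^2/2}$. For large $m$, the attack $u_i=\rho\,\omega_i/\sqrt m$ reaches a trap with probability tending to $1$, for all keys and all $\omega$. Soundness therefore gives

$$\frac12-\frac13\le\frac{2Q_0^2}\Lambda+Q_0e^{-\theta^2/2}.$$

Letting $\Lambda\to\infty$ yields $Q\ge e^{\theta^2/2}/36$. For reward, use $n=\lfloor T/2\rfloor$. ∎

### B.8 Proof of Corollary 5

By the triangle inequality, a real attacked trajectory agrees with a $\rho$-process for the model, up to and including its first visit to $F\cup U$.

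Suppose the algorithm accepts with probability greater than $\delta$. The argument for (7) now also covers nodes of age $k+1$. Outside an event of probability at most $\eta$, the $\rho$-process therefore has $s_t\notin F$ and $A_t\le k$ for all $t<T$. By (5), it then satisfies $s_t=X_t^{\max\{t-k,0\}}$.

Send the real and modeled unattacked chains to a cemetery state when they enter $U$. Lemma 1(c) and the symmetry of $d$ give

$$\mu K^i(U)\le G_{\rho_E\sqrt k}(\delta_E)\qquad(i\le k).$$

A second application of Lemma 1(c) gives

$$\Pr\big[X_t^{\max\{t-k,0\}}\in U\big]\le G_{(\bar\rho+\rho_E)\sqrt k}(\delta_E).$$

A union bound over $t<T$ proves the stated inequality.

Finally, some tree reaches age $k+1$ with probability at most $Nb^{k+1}\Pr[\tau>k]$. By (3) and (8), this is at most $\delta$ for some $k=O(\log(T/\eta))$. For this $k$, the Gaussian tail bound gives $G_{-(\bar\rho+\rho_E)\sqrt k}(\eta/T)\ge(\eta/T)^{C'}$, which proves the last assertion. ∎
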